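# Sharp Geometric Lower Bounds on Rates of Variable-Basis Approximation by Smoothly Parameterized Units

Claude

*Autonomous unpublished manuscript*

**Abstract**—Approximation in a Hilbert space by convex combinations of $n$ computational units is studied for units that depend with Hölder smoothness $s\ge1$ on $p$ parameters from a cube. The exponent of geometric decrease of the worst-case error on the closed convex hull is shown to be at most $(\sqrt{p+1}+\sqrt{p/s})^2$ times the exponent of the Kolmogorov widths, both exponents being defined as lower limits. In infinite-dimensional spaces this constant is attained for all $p$ and $s$. More generally, for widths with a positive finite exponent, the best possible variable-basis exponent is given by a reverse water-filling formula. For such units, the geometric upper bound of Kůrková and Sanguineti extends from the convex hull to its closure exactly when the widths decrease geometrically.

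**Index Terms**—Geometric rates, Kolmogorov widths, lower bounds, neural networks, reverse water-filling, variable-basis approximation.

## I. Introduction

A network with one hidden layer combines $n$ functions from a set $G$, called a dictionary. Usually each element of $G$ is specified by a fixed number $p$ of inner parameters, such as the weights of a perceptron or the center of a radial unit. These parameters are fitted to the target, so the network is a *variable-basis* model. A *fixed-basis* model uses one subspace for all targets, and its best accuracy is measured by Kolmogorov widths. Comparing the two kinds of models is a basic problem in the study of model complexity [1].

The theorem of Maurey, Jones, and Barron [2]–[4] bounds the squared variable-basis error by $O(1/n)$ on the closed convex hull of a bounded dictionary. Lavretsky [5] obtained a geometric bound under an angular condition on the target. Kůrková and Sanguineti [6] proved a geometric bound, with a ratio depending on the target, on the whole convex hull. Using an orthonormal dictionary, they showed that this bound can fail on the closure of the hull, and that the targets admitting a given ratio need not form a convex set.

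An infinite orthonormal set is not compact, so these counterexamples do not cover units with finitely many bounded parameters. For such units, when does the geometric bound extend to the closure, and how fast can the convergence be?

Earlier results give partial information. If the $(p+1)n$ parameters of the network must depend continuously on the target, the argument of DeVore, Howard, and Micchelli [7] limits the variable-basis exponent to $p+1$ times the fixed-basis one. Best approximation is not subject to this restriction. Siegel and Xu [8] proved polynomial upper bounds for smoothly parameterized dictionaries and lower bounds for particular ridge units. Petrova and Wojtaszczyk [9, Th. 4.7] derived lower bounds for Lipschitz models from entropy numbers. Their bounds need no continuous selection and reach the geometric range, but leave the constant in the exponent unspecified. For a geometric rate, that constant determines the ratio.

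In this paper, we find the optimal constant. Let $G$ be the image of $[0,1]^p$ under a map of smoothness $s\ge1$. Let $a$ be the exponent of the worst-case error of convex $n$-term approximation on its closed convex hull, and let $b<\infty$ be the exponent of its widths, both defined as lower limits. We prove that $a\le\kappa b$, where

$$\kappa=\Big(\sqrt{p+1}+\sqrt{p/s}\Big)^2 .$$

When the lower limit defining $b$ is a limit, $\kappa$ can be replaced with

$$\kappa_0=p+1+\sqrt{p(p+2)/s}.$$

In infinite-dimensional spaces both constants are attained. For Lipschitz units with one parameter they equal $3+2\sqrt2$ and $2+\sqrt3$, whereas counting parameters suggests $2$. They follow from a formula for the best exponent compatible with a given sequence of widths with $0<b<\infty$. The lower bounds on errors hold for a typical individual target, in the sense of Baire category.

The proof of the lower bound uses local polynomial approximation in the tradition of Vitushkin [10] and Yomdin [11], together with Warren's count of sign patterns [12]. We apply this count at a sequence of scales, choosing the target digit by digit. The matching construction stores digits of the target in the inner parameters. Encoding of this kind is known to accelerate approximation by deep networks [13]. To our knowledge, the formula, its attainment, and the constants $\kappa$ and $\kappa_0$ are new.

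Section II contains definitions and the results that we use. Section III proves the lower bound, and Section IV constructs dictionaries attaining it. Section V evaluates the optimal exponents. Section VI gives consequences for sets of functions with geometric rates, and Section VII discusses the assumptions.

## II. Geometric Upper Bounds and Their Exponents

Let $(X,\|\cdot\|)$ be a real Hilbert space with inner product $f\cdot g$, and let $\|f-M\|$ denote the distance from $f$ to a set $M$. For a bounded nonempty $G\subset X$, put $s_G=\sup_{g\in G}\|g\|$. We write $\operatorname{conv}_nG$ for the set of convex combinations of at most $n$ elements of $G$. For $\Lambda\ge1$, this set is contained in

$$\operatorname{span}_{n,\Lambda}G=\Big\{\sum_{i=1}^nw_ig_i \;\Big|\; g_i\in G,\ \sum_{i=1}^n|w_i|\le\Lambda\Big\}.$$

**Theorem 1 (Maurey–Jones–Barron [2]–[4]):** If $f\in\operatorname{cl\,conv}G$, then $\|f-\operatorname{conv}_nG\|^2\le(s_G^2-\|f\|^2)/n$ for all $n\ge1$.

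**Theorem 2 (Kůrková–Sanguineti [6, Th. 4]):** If $f\in\operatorname{conv}G$, then for some $\delta\in(0,1]$ and all $n\ge1$,

$$\|f-\operatorname{conv}_nG\|^2\le(1-\delta^2)^{n-1}(s_G^2-\|f\|^2).\tag{1}$$

For $f\in\operatorname{cl\,conv}G$, let $\delta(f)$ be the largest $\delta\in[0,1]$ for which (1) holds for all $n$. We use the sets studied in [6] in their nested form,

$$A_\delta(G)=\{f\in\operatorname{conv}G\mid\delta(f)\ge\delta\}.$$

The *Kolmogorov width* of a set $K$ is $d_k(K)=\inf_V\sup_{f\in K}\|f-V\|$, where $V$ ranges over subspaces of dimension at most $k$. The sets $G$ and $\operatorname{cl\,conv}G$ have the same widths. With $\ln0=-\infty$, define the *exponents*

$$b(K)=\liminf_{k\to\infty}\frac{-\ln d_k(K)}k,\qquad a(f)=\liminf_{n\to\infty}\frac{-\ln\|f-\operatorname{conv}_nG\|}n,$$

$$a(G)=\liminf_{n\to\infty}\frac{-\ln\sup_{f\in\operatorname{cl\,conv}G}\|f-\operatorname{conv}_nG\|}n .$$

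For $f\in\operatorname{cl\,conv}G$, we have

$$1-\delta(f)^2\ge e^{-2a(f)},\qquad \delta(f)>0\iff a(f)>0.\tag{2}$$

The inequality and the forward implication follow from (1). Conversely, let $a(f)>0$. If $\|f\|=s_G$, all errors vanish by Theorem 1. Otherwise (1) holds for some $\delta>0$ and all large $n$. After decreasing $\delta$, Theorem 1 gives (1) for the remaining $n$.

We also have

$$b(G)\le a(G)\le a(f).\tag{3}$$

Indeed, let $\dim V\le k$ and $h\in\operatorname{conv}G$. By Carathéodory's theorem, some element of $\operatorname{conv}_{k+1}G$ has the same projection on $V$ as $h$. Hence $\|h-\operatorname{conv}_{k+1}G\|\le2d_k(G)$, and this bound passes to the closure.

Fix an integer $p\ge1$ and a real $s\ge1$, and put $r=\lceil s\rceil-1$. A map $\phi:[0,1]^p\to X$ has *smoothness $s$* if its derivatives up to order $r$ are continuous and those of order $r$ are Hölder with exponent $s-r$. Thus smoothness $1$ means Lipschitz continuity.

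We call the image of such a map a *$(p,s)$-dictionary* (cf. [8]). Its closed convex hull is compact. By Taylor's formula, there is $C_\phi\ge1$ such that on every subcube of side $\ell$, the map $\phi$ is within $C_\phi\ell^s$ of an $X$-valued polynomial of degree at most $r$.

A *profile* is a nondecreasing sequence $x=(x_k)_{k\ge1}$ of nonnegative numbers for which $b(x)=\liminf x_k/k$ is finite. A set $K$ *has profile $x$* if

$$d_k(K)=e^{-x_k+o(k)}.$$

Every nonempty compact $K$ with $b(K)<\infty$ has the profile $x_k=\max\{0,-\ln d_k(K)\}$.

Throughout, $D=(p+1)n$ and $t_+=\max\{t,0\}$. Let $E_n$ be the largest number $E$ such that

$$\sum_{k>D}(E-x_k)_+\le S_n,\qquad\text{where}\quad S_n=\frac1s\sum_{k=n+1}^{D}x_k,\tag{4}$$

and put

$$W(x)=\liminf_{n\to\infty}E_n/n .$$

Condition (4) has the form of reverse water-filling in rate-distortion theory [14], and it can be read as follows. The $n$ coefficients and $pn$ inner parameters reproduce the $D$ largest coordinates of a target. A parameter assigned to a coordinate of size $e^{-x_k}$ can sweep that coordinate $e^{x_k/s}$ times without violating smoothness. The choice of a sweep carries $x_k/s$ further nats, which are spent on describing the other coordinates to accuracy $e^{-E}$.

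We use one result from real algebraic geometry.

**Theorem 3 (Warren [12, Th. 3]):** A list of $M\ge D$ real polynomials in $D$ variables, of degrees at most $\nu\ge1$, has at most $(4e\nu M/D)^D$ sign vectors without zero entries.

The same bound holds for the vectors of truth values of the inequalities $P_i\ge0$. To see this, pick a point for each such vector and add a sufficiently small positive constant to all the polynomials.

## III. Geometric Lower Bounds

In this section, we show that $W(x)$ limits the exponent on every compact convex set with profile $x$. A subset of $K$ is *residual* if it contains a countable intersection of dense, relatively open subsets of $K$. By Baire's theorem, such a subset is dense.

**Theorem 4:** Let $G$ be a $(p,s)$-dictionary and $K\subset X$ a compact convex set with profile $x$. Let $\Lambda_n\ge1$ satisfy $\ln\Lambda_n=o(n)$. Then all $f$ in a residual subset of $K$ satisfy

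$$\liminf_{n\to\infty}\frac{-\ln\|f-\operatorname{span}_{n,\Lambda_n}G\|}{n}\le W(x),$$

and in particular $a(f)\le W(x)$.

The proof uses two lemmas. The first is a crude version of known comparisons between widths of convex sets (see, e.g., [15]).

**Lemma 1:**

i) If each of $h_0,\dots,h_k$ is at distance at least $d$ from the span of the others, then $d_k(\{h_0,\dots,h_k\})\ge d/(k+1)$.

ii) If $K$ is compact and convex and $d_N(K)>0$, then there are $f_0\in K$ and orthonormal $u_1,\dots,u_N$ such that $f_0+\sum_ky_ku_k\in K$ whenever $|y_k|\le d_k(K)/(4N^4)$ for all $k$.

*Proof:* i) Let $P$ be the orthogonal projection on a subspace of dimension at most $k$. Choose $c_i$ with $\max|c_i|=1$ and $\sum c_iPh_i=0$. Then

$$d\le\Big\|\sum c_ih_i\Big\|=\Big\|\sum c_i(h_i-Ph_i)\Big\|\le(k+1)\max_i\|h_i-Ph_i\|.$$

ii) For each $k=1,\dots,N$, choose $k+1$ elements of $K$ with maximal Gram determinant. This determinant is positive. By maximality, each chosen element is at distance at least $d_k(K)$ from the span of the other $k$. List all the chosen elements as $h_0,\dots,h_M$, so that $N\le M\le N^2$.

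Define $T:\mathbb R^M\to X$ by $Tc=\sum_{i=1}^Mc_i(h_i-h_0)$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values and $u_1,u_2,\dots$ its left singular vectors. Every $h_i$ is within $\sigma_k$ of the span of $h_0,u_1,\dots,u_{k-1}$. So i) gives $\sigma_k\ge d_k(K)/(k+1)$ for $k\le N$.

The simplex $\{c\mid c_i\ge0,\ \sum c_i\le1\}$ contains a ball of radius $1/(2M)$, and $c\mapsto h_0+Tc$ maps this simplex into $K$. Hence $K$ contains a box with half-sides $\sigma_k/(2M\sqrt N)\ge d_k(K)/(4N^4)$ in the directions $u_k$. □

**Lemma 2:** For every $(p,s)$-dictionary $G$, there is a constant $C$ with the following property. Let $N>D$, $\Lambda\ge1$, $E\ge1$, and $0\le\xi_1\le\dots\le\xi_N$ satisfy

$$\sum_{k=D+1}^N(E-\xi_k)>\frac1s\sum_{k=n+1}^D\xi_k+CN\big(\sqrt E+\ln\Lambda\big).\tag{5}$$

Then for all $f_0\in X$ and all orthonormal $u_1,\dots,u_N$, there is $f=f_0+\sum_ky_ku_k$ with $|y_k|\le e^{-\xi_k}$ and $\|f-\operatorname{span}_{n,\Lambda}G\|\ge e^{-E}$.

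*Proof:* For $\theta=(\theta_1,\dots,\theta_n)\in[0,1)^{pn}$ and $w\in\mathbb R^n$ with $\|w\|_1\le\Lambda$, define $F(\theta,w)\in\mathbb R^N$ by

$$F_k(\theta,w)=\Big(\sum_{i=1}^nw_i\phi(\theta_i)-f_0\Big)\cdot u_k .$$

By continuity of $\phi$, it suffices to find $y$ with $|y_k|\le e^{-\xi_k}$ and $\|F(\theta,w)-y\|_\infty\ge e^{-E}$ for all such $(\theta,w)$. Put

$$L=\lceil e^{\sqrt E}\rceil,\quad L_0=\lceil(C_\phi\Lambda)^{1/s}\rceil,\quad \Delta=s\ln L,\quad\tau_j=e^{-j\Delta},\quad J=\lfloor E/\Delta\rfloor .$$

Then $L\ge3$, $\sqrt E\le\Delta\le2s\sqrt E$, and $J\le\sqrt E$.

Partition $[0,1)^{pn}$ into half-open cubes of side $1/(L_0L^{j+1})$, called *cells of generation $j$*. Each cell has $L^{pn}$ children in generation $j+1$. For $\theta$ in a cell of generation $j$, Taylor's formula gives a polynomial map $P(\theta,w)$ of degree at most $\lceil s\rceil$, depending on the cell, such that

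$$\|F(\theta,w)-P(\theta,w)\|_\infty\le\tau_{j+1}.\tag{6}$$

We choose points $y^0=0,y^1,\dots,y^J$ successively. A cell of generation $j$ is *live* if $\|F(\theta,w)-y^j\|_\infty\le\tau_j$ for some $\theta$ in the cell and some admissible $w$. Let $H_j$ be the number of live cells, so that $H_0\le(L_0L)^{pn}$. We will achieve $H_J=0$.

*Candidates.* Given $y^j$, let $m$ be the number of indices $k$ with $\xi_k\le j\Delta$. Let $Z$ consist of the $z\in\mathbb Z^m$ with all $|z_k|\le L^s-1$, extended by zeros to vectors in $\mathbb R^N$. Then $\operatorname{card}Z=R^m$, where $R=2\lfloor L^s\rfloor-1\ge L^s$.

The candidates for $y^{j+1}$ are $y^j+\tau_{j+1}z$ with $z\in Z$. They are within $\tau_j-\tau_{j+1}$ of $y^j$ in the maximum norm. So a cell that is live for a candidate has a live parent.

*Counting.* Fix a live cell $Q$ of generation $j$, an integer $T\ge L$, and a product $Z'$ of $m$ intervals, each consisting of $T$ consecutive integers. Consider the pairs $(Q',z)$ in which $z\in Z\cap Z'$ and $Q'$ is a child of $Q$ that is live for $z$. We claim that their number is at most

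$$C_1^NT^D,\qquad C_1=80e^2\lceil s\rceil.\tag{7}$$

Put $\pi_k=(P_k-y_k^j)/\tau_{j+1}$. By (6), each such pair has a witness $(\theta,w)$ with $\theta\in Q'$ and $|\pi_k(\theta,w)-z_k|\le2$ for $k\le m$.

Take the polynomials $\pi_k-\ell$, where $k\le m$ and $\ell$ ranges over the $T+4$ integers within distance $2$ of the $k$th interval. Add the $pn(L-1)$ affine functions that cut $Q$ into its children. Altogether there are at most $4NT$ polynomials in $D$ variables.

Knowing which of them are nonnegative at the witness determines $Q'$ and all $\lfloor\pi_k\rfloor$, $k\le m$. This leaves at most $5^m$ choices of $z$. By Theorem 3, applied with repetitions if necessary, the number of pairs is at most $5^N(16e\lceil s\rceil NT/D)^D$. Since $(N/D)^D\le e^N$, this proves (7).

*Choice of $y^{j+1}$.* We bound the number of live children of $Q$, averaged over $z\in Z$.

- If $m\le n$, we use the trivial bound $L^{pn}$.
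- If $n<m\le D$, cover $Z$ by at most $(2R/L)^m$ sets $Z'$ with $T=L$. By (7), the average is at most $2^mC_1^NL^{D-m}$.
- If $m>D$, take $Z'=Z$ and $T=R$. The average is at most $C_1^NR^{D-m}\le C_1^NL^{-s(m-D)}$.

In each case the average is at most $(2C_1)^NL^{\gamma_j}$, where

$$\gamma_j=\operatorname{card}\{k\in(n,D]\mid\xi_k>j\Delta\}-s\operatorname{card}\{k\in(D,N]\mid\xi_k\le j\Delta\}.$$

Summing over the live cells $Q$, we can choose a candidate for which $H_{j+1}\le(2C_1)^NL^{\gamma_j}H_j$.

*Conclusion.* Among $j=0,\dots,J-1$, at most $\xi_k/\Delta+1$ values satisfy $\xi_k>j\Delta$. Consequently at least $(E-\xi_k)/\Delta-2$ values satisfy $\xi_k\le j\Delta$. As $\ln L=\Delta/s$, we obtain

$$H_J\le\exp\Big(pn\ln(L_0L)+JN\ln(2C_1)+\frac1s\sum_{k=n+1}^D(\xi_k+\Delta)-\sum_{k=D+1}^N(E-\xi_k-2\Delta)\Big).$$

The first two terms and the terms containing $\Delta$ add up to at most $CN(\sqrt E+\ln\Lambda)$, with $C$ depending only on $s$ and $C_\phi$. So (5) gives $H_J<1$. Therefore $\|F(\theta,w)-y^J\|_\infty>\tau_J\ge e^{-E}$ for all $(\theta,w)$.

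The $k$th coordinate changes only at steps with $\tau_j\le e^{-\xi_k}$, and then by at most $\tau_j-\tau_{j+1}$. Hence $|y_k^J|\le e^{-\xi_k}$. □

*Proof of Theorem 4:* Write $W=W(x)$, which we may assume finite. For $\varepsilon>0$ and $n_0\ge1$, let $U$ be the set of $f\in K$ such that

$$\|f-\operatorname{span}_{n,\Lambda_n}G\|>e^{-(W+\varepsilon)n}\quad\text{for some }n\ge n_0 .$$

This set is relatively open. It suffices to prove that it is dense, because we can then intersect over $n_0$ and rational $\varepsilon$. So we fix $h\in K$ and $t\in(0,1)$ and show that $U$ meets $(1-t)h+tK$.

Choose $\eta>0$ with $(W+\eta)(1+\eta)+2\eta<W+\varepsilon$. There are arbitrarily large $\nu$ for which $E'=(W+\eta)\nu$ exceeds $E_\nu$. For such $\nu$, put $n=\lfloor\nu/(1+\eta)\rfloor$. Since $x$ is nonnegative and nondecreasing,

$$\sum_{k>(p+1)\nu}(E'-x_k)_+>S_\nu\ge S_n.\tag{8}$$

In particular, $x_{(p+1)\nu+1}<E'$, and so $S_n\le pnE'$.

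Fix an integer $B$, independent of $\nu$, such that $Bn>(p+1)\nu$ and $(B-p-1)\eta n\ge pE'$ for large $\nu$. Let $N$ be the largest integer with $N\le Bn$ and $x_N\le E'$. Then $N-D\ge\eta n$, and

$$\sum_{k=D+1}^N(E'+\eta n-x_k)\ge S_n .$$

For $N<Bn$ this follows from (8), and for $N=Bn$ it follows from the choice of $B$. Thus $E=E'+2\eta n$ satisfies

$$\sum_{k=D+1}^N(E-x_k)\ge S_n+\eta^2n^2.\tag{9}$$

By Lemma 1, the set $(1-t)h+tK$ contains a box with half-sides $e^{-\xi_k}$, where

$$\xi_k=\max\Big\{0,\ \ln\frac{4N^4}{t\,d_k(K)}\Big\}.$$

This sequence is nondecreasing, and $\xi_k\le x_k+o(n)$ uniformly in $k\le N\le Bn$. Also $N(\sqrt E+\ln\Lambda_n)=o(n^2)$. So (9) implies (5) for large $\nu$. Lemma 2 gives a point of the box with error at least $e^{-E}$. For large $\nu$ we have $E<(W+\varepsilon)n$ and $n\ge n_0$, so this point belongs to $U$. □

## IV. Dictionaries Attaining the Lower Bounds

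In this section, we show that Theorem 4 is exact for every profile with positive exponent. The approximants are convex combinations, and their rate holds uniformly on the closed convex hull.

**Theorem 5:** Let $X$ be infinite-dimensional and let $x$ be a profile with $b(x)>0$. Then there is a $(p,s)$-dictionary $G\subset X$ with profile $x$ and $a(G)=W(x)$.

We assemble the parameterization from smooth bumps. Fix $\chi\in C_c^\infty((0,1)^p)$ with $0\le\chi\le1$ and $\chi=1$ on $[1/3,2/3]^p$. With $h_l(\theta)=\sin^2(3\pi\theta_l)$, put

$$\psi_0=\chi\prod_{j=1}^p(1-h_j),\qquad\psi_l=\chi h_l\prod_{j<l}(1-h_j)\quad(1\le l\le p).$$

These functions are nonnegative, their sum is $\chi$, and every probability vector is a value of $(\psi_0,\dots,\psi_p)$. For a cube $Q$, let $\psi^Q$ be the translated and dilated copy of a function $\psi$ supported in $Q$.

**Lemma 3:** Let $Q_1,Q_2,\dots$ be disjoint open subcubes of $[0,1]^p$ with sides $\ell_j$, and let $\psi\in C_c^\infty((0,1)^p)$. If $\sup_j\|f_j\|/\ell_j^s<\infty$, then $\sum_j\psi^{Q_j}f_j$ has smoothness $s$.

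*Proof:* The derivatives of order $i\le r$ of the $j$th term are $O(\ell_j^{s-i})$, and $\ell_j\to0$. The supports are disjoint, so the differentiated series converge uniformly. By scaling, the derivatives of order $r$ of the terms have uniformly bounded Hölder constants of exponent $s-r$. At any two points, at most two terms contribute. □

*Proof of Theorem 5:* Put $c=b(x)/2$ and $W=W(x)$. The number $W$ is finite by Proposition 1 below, whose proof uses only (4). Replacing $x_k$ with $\max\{x_k,ck\}$ changes finitely many terms, so we assume $x_k\ge ck$ for all $k$. Set $x_0=0$, take orthonormal $u_0,u_1,\dots$, and put

$$v_k=e^{-x_k}u_k,\qquad K=\operatorname{cl\,conv}\{0,v_0,v_1,\dots\}.$$

Lemma 1 i) and the subspace spanned by $u_0,\dots,u_{k-1}$ give $e^{-x_k}/(k+1)\le d_k(K)\le e^{-x_k}$. So $K$ has profile $x$. We construct $G$ with $\operatorname{cl\,conv}G=K$ and $a(G)\ge W$. Equality then follows from Theorem 4 and (3).

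*Step 1: Allocation of digits.* The objects in this step depend on a sufficiently large integer $m$. Put

$$n=m^2,\qquad\eta=m^{-1/2},\qquad E=\min\{E_n,Wn\},\qquad N=Bn,$$

where $B>p+1$ is a fixed integer with $cB\ge W$. Then $E/n\to W$ as $m\to\infty$, and $x_k\ge E$ for $k\ge N$.

For $i\in I=\{m+1,\dots,n\}$, define

$$M_i=\{n+(i-1)p+1,\dots,n+ip\},\qquad k_i=n+(\lceil i/m\rceil-1)mp .$$

The sets $M_i$ partition the integers in $(n+mp,D]$, and $M_i\subset(k_i,D]$. The index $k_i$ takes $m-1$ different values. Put

$$q_i=\Big\lfloor\frac{(1-\eta)p\,x_{k_i}}{sm}\Big\rfloor\quad(i\in I),\qquad t_k=\Big\lfloor\frac{(1-2\eta)(E-x_k)_+}m\Big\rfloor\quad(D<k\le N).$$

We claim that $\sum t_k\le\sum q_i$ for large $m$. If $x_D\ge E$, all $t_k$ vanish. Otherwise, monotonicity gives

$$p\sum_{i\in I}x_{k_i}=mp\sum_{j=1}^{m-1}x_{n+jmp}\ge\sum_{k=n+1}^{D-mp}x_k\ge sS_n-mpE .$$

Using $S_n\ge cm^4/s$, $E=O(m^2)$, and (4), we get

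$$m\sum q_i\ge(1-\eta)S_n-O(m^3)\ge(1-2\eta)S_n\ge m\sum t_k ,$$

which proves the claim.

We can therefore fix a finite set of *slots* $\omega$, each with an *owner* $i(\omega)\in I$ and a *coordinate* $k(\omega)\in(D,N]$. We do so in such a way that each $i$ owns at most $q_i$ slots and each coordinate $k$ has exactly $t_k$ slots. Let $\Omega_i$ be the set of slots owned by $i$.

For $0<h\le1$, let $Y(h)=\{e^{\ell h}\mid\ell\in\mathbb Z,\ |\ell h|\le2n^2\}$. We use a coarse grid and a fine grid,

$$\Gamma=Y(n^{-3}),\qquad Y=Y(e^{-m})\cup\{0\}.$$

They have at most $5n^5$ and $6n^2e^m$ elements, respectively.

Take $i\in I$, $\beta\in\Gamma$, an integer $\rho\in(k_i,N]$, and $y\in Y^{\Omega_i}$ with $\sum y_\omega\le\beta$. Let $T(i,\beta,\rho,y)$ be the set of all

$$\frac1{1+\beta}\Big(v_i+\sum_{\omega\in\Omega_i}y_\omega v_{k(\omega)}+\sum_{k\in M_i}z_kv_k+z_0v_\rho\Big),\tag{10}$$

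where the $p+1$ numbers $z_0$ and $z_k$, $k\in M_i$, are nonnegative and have sum $\beta-\sum y_\omega$. This set has the form

$$\frac{v_i}{1+\beta}+\operatorname{conv}\{f_0,\dots,f_p\},\qquad f_l\in\frac\beta{1+\beta}K,\quad\|f_l\|\le e^{-x_{k_i}}.\tag{11}$$

*Step 2: The parameterization.* Give each $k\ge0$ a cube of side $c_0e^{-ck/s}$. Give each triple $(m,i,\beta)$ with $m\ge m_0$ a cube of side $e^{-cm/s}$. There are at most $5m^{12}$ triples for each $m$. For small $c_0$ and large $m_0$, all these sides have sum at most $1$, so the cubes can be placed disjointly in $[0,1]^p$.

Define $\phi_1=\chi^Qv_k$ on the cube $Q$ of $k$, and $\phi_1=\chi^Qv_i/(1+\beta)$ on the cube $Q$ of $(m,i,\beta)$. Set $\phi_1=0$ elsewhere. Since $\|v_k\|\le e^{-ck}$ and $i>m$, Lemma 3 shows that $\phi_1$ has smoothness $s$.

On the middle third of the cube of $(m,i,\beta)$, we have $\chi^Q=1$. There we place disjoint cubes of side $e^{-x_{k_i}/s}$, one for each admissible pair $(\rho,y)$. To see that they fit, note that $x_{k_i}\ge cm^2$ and $\ln(6n^2)/m=o(\eta)$. For large $m$, the number of pairs is therefore at most

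$$N(6n^2e^m)^{q_i}\le\exp\Big(\frac{(1-\eta/2)p\,x_{k_i}}s\Big)\le\Big\lfloor\frac13e^{(x_{k_i}-cm)/s}\Big\rfloor^p .$$

Both inequalities use $\eta x_{k_i}\ge cm^{3/2}$. The last expression is the number of available positions.

On the small cube $Q'$ of $(\rho,y)$, put $\phi_2=\sum_l\psi_l^{Q'}f_l$, with $f_l$ from (11). Set $\phi_2=0$ elsewhere. By Lemma 3, $\phi_2$ has smoothness $s$.

Let $G$ be the image of $\phi_1+\phi_2$. As $K$ is convex and contains $0$, (11) shows that $G\subset K$. By construction, $G$ contains $0$, all $v_k$, and all sets $T(i,\beta,\rho,y)$ with $m\ge m_0$. In particular, $\operatorname{cl\,conv}G=K$.

*Step 3: The approximants.* By density, it suffices to approximate finite sums $f=\sum\lambda_kv_k$ with $\lambda_k\ge0$ and $\sum\lambda_k\le1$, with a bound independent of $f$.

Fix a large $m$ and put $\varepsilon=e^{-n^2}$. Delete the terms with $k>N$, and replace $\lambda_k$ with $(1-(N+1)\varepsilon)\lambda_k+\varepsilon$ for $0\le k\le N$. This moves $f$ by at most $e^{-E}+2(N+1)\varepsilon$. So we may assume

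$$f=\sum_{k=0}^N\lambda_kv_k,\qquad\lambda_k\ge\varepsilon,\qquad\sum\lambda_k\le1 .$$

We first set aside some mass for rounding. Let $\rho_i$ be the first index maximizing $\lambda_k$ over $k_i<k\le N$. The set $R=\{\rho_i\mid i\in I\}$ has at most $m-1$ elements. Put $\mu_k=\lambda_k/2$ for $k\in R$ and $\mu_k=\lambda_k$ otherwise.

Next we choose the digits. For each $k\in(D,N]$, go through its $t_k$ slots, starting with the remainder $\mu_k$. At a slot $\omega$ with current remainder $\mu$, choose the largest $y_\omega\in Y$ with $y_\omega\lambda_{i(\omega)}\le\mu$, and subtract this product from $\mu$.

If $\mu\ge\varepsilon$, then $\mu/\lambda_{i(\omega)}\in[\varepsilon,1/\varepsilon]$, so the new remainder is at most $e^{-m}\mu$. The final remainder $\mu_k'$ is thus nonnegative and at most $\max\{e^{-mt_k},\varepsilon\}$. Since $x_k+mt_k\ge(1-2\eta)E-m$,

$$\mu_k'\|v_k\|\le e^{m-(1-2\eta)E}+\varepsilon.\tag{12}$$

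Now we round to the coarse grid. For $i\in I$, put

$$\alpha_i=\sum_{k\in M_i}\mu_k+\lambda_i\sum_{\omega\in\Omega_i}y_\omega .$$

Then

$$\varepsilon/2\le\alpha_i\le\sum_{k_i<k\le N}\lambda_k\le\min\{1,N\lambda_{\rho_i}\}.$$

Let $\beta_i$ be the least element of $\Gamma$ with $\beta_i\lambda_i\ge\alpha_i$, and put $\zeta_i=\beta_i\lambda_i-\alpha_i$. As $\alpha_i/\lambda_i\in[\varepsilon/2,1/\varepsilon]$, this element exists and $0\le\zeta_i\le2n^{-3}\alpha_i$. For $\rho\in R$ and large $m$, it follows that

$$\sum_{i:\,\rho_i=\rho}\zeta_i\le2n^{-2}N\lambda_\rho\le\lambda_\rho/2.\tag{13}$$

Define $g_i$ by

$$(1+\beta_i)\lambda_ig_i=\lambda_iv_i+\lambda_i\sum_{\omega\in\Omega_i}y_\omega v_{k(\omega)}+\sum_{k\in M_i}\mu_kv_k+\zeta_iv_{\rho_i}.$$

Then $g_i$ has the form (10), so $g_i\in G$. Comparing coefficients, we find

$$f=\sum_{i\in I}(1+\beta_i)\lambda_ig_i+\sum_{k\in[0,m]\cup(n,n+mp]}\lambda_kv_k+\sum_{\rho\in R}\Big(\frac{\lambda_\rho}2-\sum_{i:\,\rho_i=\rho}\zeta_i\Big)v_\rho+\sum_{k=D+1}^N\mu_k'v_k .$$

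By (13), all coefficients are nonnegative. Their sum is $\sum\lambda_k\le1$, because each $g_i$ is a convex combination of the $v_k$.

Omit the last sum and give the missing weight to $0\in G$. The result is a convex combination of at most $n+(p+1)m+1\le(m+p+1)^2$ elements of $G$. By (12), its distance from the original target is at most

$$e^{-E}+3(N+1)\varepsilon+Ne^{m-(1-2\eta)E}=e^{-Wm^2+o(m^2)}.$$

For an arbitrary large number $n'$ of terms, take $m=\lfloor\sqrt{n'}\rfloor-p-1$. This gives $a(G)\ge W$. □

## V. Values of the Optimal Exponents

By Theorems 4 and 5, when $b(x)>0$ the largest exponent of a $(p,s)$-dictionary with profile $x$ is $W(x)$. We now compare it with $b(x)$.

**Proposition 1:**

i) Every profile satisfies $(p+1)b(x)\le W(x)\le\kappa b(x)$.

ii) If $x_k/k\to b$, then $W(x)=\kappa_0b$.

iii) For every $b\in(0,\infty)$, there is a profile with $b(x)=b$ and $W(x)=\kappa b$.

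*Proof:* We use the identity

$$\kappa=\min_{u>0}\,(p+1+u)\Big(1+\frac p{su}\Big),\tag{14}$$

in which the minimum is attained at $u=\sqrt{p(p+1)/s}$.

i) The lower estimate follows from $E_n\ge x_{D+1}$. For the upper one, fix $u>0$ and let $N$ run through a sequence with $x_N/N\to b(x)$. Put $n=\lfloor N/(p+1+u)\rfloor$, so that $N-D\ge un$. By (4),

$$(N-D)(E_n-x_N)\le S_n\le pn\,x_N/s .$$

Hence $E_n\le x_N(1+p/(su))$. Divide by $n$, pass to the limit, and apply (14).

ii) The case $b=0$ follows from i). Let $b>0$, $t>p+1$, and $E=tbn$. Up to terms $o(n^2)$, the two sides of (4) are

$$\frac{bn^2}2(t-p-1)^2\qquad\text{and}\qquad\frac{bn^2}{2s}\,p(p+2).$$

So for large $n$, condition (4) holds if $t<\kappa_0$ and fails if $t>\kappa_0$.

iii) Let $x_k=b\,j!$, where $j!$ is the least factorial that is at least $k$. Then $b(x)=b$. By i), it suffices to verify (4) with $E=\kappa bn$ for all large $n$. If $x_{D+1}\ge E$, the left-hand side vanishes.

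Otherwise $x_{D+1}=b\,j!$, where $j!=(p+1+u)n<\kappa n$ for some $u>0$. For large $n$ we have $j>\kappa$. Thus $x_k=b\,j!$ for $n<k\le j!$, and $x_k>E$ for $k>j!$. Condition (4) becomes

$$u(\kappa-p-1-u)\le(p+1+u)p/s,$$

which holds by (14). □

**Corollary 1:** Let $G$ be a $(p,s)$-dictionary with $b=b(G)<\infty$. Then all $f$ in a residual subset of $\operatorname{cl\,conv}G$ satisfy

$$b\le a(G)\le a(f)\le\Big(\sqrt{p+1}+\sqrt{p/s}\Big)^2b .$$

The last constant can be replaced with $\kappa_0$ if $d_k(G)=e^{-bk+o(k)}$, and with $p+1$ if the parameterization is infinitely differentiable. If $X$ is infinite-dimensional, then for every $b\in(0,\infty)$, each of these three bounds equals $a(G)$ for some dictionary in the corresponding class.

*Proof:* The inequalities follow from (3), Theorem 4, and Proposition 1. In the infinitely differentiable case, let $s\to\infty$ through the integers. Theorem 5 and Proposition 1 show that $\kappa$ and $\kappa_0$ are attained.

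For $p+1$, take $v_k=e^{-bk}u_k$ with $u_k$ orthonormal, and disjoint cubes $Q_j$, $j\ge0$, of sides $1/(2(j+1)^2)$. Put

$$\phi=\sum_{j\ge0}\sum_{l=0}^p\psi_l^{Q_j}v_{(p+1)j+l}.$$

By Lemma 3, $\phi$ is infinitely differentiable. Its image $G$ has the same closed convex hull as $\{0,v_0,v_1,\dots\}$, so $b(G)=b$. It contains $0$ and the convex hull of each successive group of $p+1$ vectors. Hence $n+1$ terms reproduce the first $(p+1)n$ coordinates of any target, with error at most $e^{-b(p+1)n}$. □

## VI. Consequences for Sets of Functions With Geometric Rates

We return to the questions suggested by the orthonormal examples in [6]. The next corollary says when Theorem 2 extends to the closure. It needs only a finite constant in Corollary 1, which entropy arguments like those in [8] and [9] can also supply.

**Corollary 2:** Let $G$ be a $(p,s)$-dictionary. If $b(G)>0$, then $\delta(f)>0$ for every $f\in\operatorname{cl\,conv}G$. If $b(G)=0$, then $\delta(f)=0$ on a residual subset of $\operatorname{cl\,conv}G$.

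*Proof:* Combine (2), (3), and Corollary 1. □

Every convex set of targets with a common geometric ratio is also approximated geometrically by a fixed-basis model.

**Corollary 3:** Let $G$ be a $(p,s)$-dictionary and $\delta\in(0,1)$. Every nonempty convex set $K\subset A_\delta(G)$ satisfies

$$b(K)\ge\frac1{2\kappa}\ln\frac1{1-\delta^2}.$$

Consequently,

$$\inf_{f\in\operatorname{conv}G}\delta(f)^2\le1-e^{-2\kappa b(G)},$$

and if $b(G)=0$, then $A_\delta(G)$ is not convex.

*Proof:* We may assume $b(K)<\infty$. The closure of $K$ is compact and convex, has the same widths, and satisfies (1). By Theorem 4 and Proposition 1, it contains an $f$ with $a(f)\le\kappa b(K)$. Now (2) gives the first assertion. The second follows by taking $K=\operatorname{conv}G$ and any $\delta$ below the infimum of $\delta(f)$. Finally, $G\subset A_\delta(G)$, so a convex $A_\delta(G)$ would equal $\operatorname{conv}G$. This is impossible when $b(G)=0$. □

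As an illustration, we apply Corollary 2 to two common types of units, using a routine estimate of their widths.

**Proposition 2:** Let $X=L^2([-1,1]^d)$, and let $G$ be either of the dictionaries

$$\{t\mapsto\tanh(w\cdot t+w_0)\mid(w,w_0)\in[-1,1]^{d+1}\},\qquad\{t\mapsto e^{-|t-w|^2}\mid w\in[-1,1]^d\}.$$

Then $\delta(f)>0$ for all $f\in\operatorname{cl\,conv}G$ if and only if $d=1$.

*Proof:* Both parameterizations are infinitely differentiable. For $d=1$, the elements of $G$ extend to uniformly bounded holomorphic functions on the strip $|\operatorname{Im}t|<1$. Bernstein's theorem on polynomial approximation gives $b(G)>0$.

Let $d\ge2$. Take a subspace $V$ of dimension at most $k$, and put $\varepsilon=\sup_{g\in G}\|g-V\|$ and $j=\lceil\sqrt k\rceil$. The odd polynomials in $(t_1,t_2)$ of degree less than $2j$ form a space of dimension $j(j+1)>k$. Choose $P$ in this space with $\|P\|=1$, such that $P\perp V$ in the first case and $Pe^{|t|^2}\perp V$ in the second.

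Let $\sigma(z)=\tanh z$ or $\sigma(z)=e^{2z}$, respectively, and put

$$F(w_1,w_2)=\int_{[-1,1]^d}P(t)\,\sigma(w_1t_1+w_2t_2)\,dt .$$

Below, $C$ denotes constants depending only on $d$. We have $|F|\le C\varepsilon$ on $[-1,1]^2$. Also, $F$ is holomorphic and bounded by $C$ for complex $|w_1|,|w_2|<1/2$. The two-constants theorem, applied in each variable, gives $|F|\le C\varepsilon^\gamma$ for $|w_1|,|w_2|\le1/4$, with an absolute constant $\gamma>0$.

The odd derivatives of $\sigma$ at $0$ are nonzero integers. Cauchy's estimates therefore give $|P\cdot t^\alpha|\le C^j(2j)!\,\varepsilon^\gamma$ for every monomial $t^\alpha$ occurring in $P$. Expansion in Legendre polynomials shows that the absolute values of the coefficients of $P$ have sum at most $C^j$. Hence

$$1=P\cdot P\le C^{2j}(2j)!\,\varepsilon^\gamma .$$

So $-\ln d_k(G)=O(\sqrt k\ln k)$ and $b(G)=0$. The statement follows from Corollary 2. □

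## VII. Discussion

For $(p,s)$-dictionaries, our results determine how far the exponent of the geometric bound in [6] can be improved on the closed convex hull. A geometric rate holds for all targets only if a fixed-basis model also has one. Free inner parameters can then multiply the exponent by $\kappa$, and by no more.

The gain beyond $p+1$ requires a discontinuous choice of parameters. By Lemma 1, the hull contains a ball of dimension $D+1$ and radius $d_{D+1}(G)/(4(D+1)^4)$. As in [7], the Borsuk–Ulam theorem shows that a continuous choice of $D$ parameters identifies two antipodal points of its boundary. The exponent of such a method is therefore at most $(p+1)b(G)$. Corollary 1 shows that the largest gain beyond this factor is of order $s^{-1/2}$ for fixed $p$ and large $s$.

Some restriction on the dictionary is necessary, since a compact convex $G$ has zero one-term error whatever its widths. Some restriction on the coefficients is also necessary. In a separable space, Lemma 3 gives a smooth curve through a nonzero multiple of each element of a countable dense set, so one term with an unrestricted coefficient approximates every target arbitrarily well.

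Our sharpness statements concern exponents. They disregard factors $e^{o(n)}$ and do not determine $\delta(f)$, which also depends on small $n$. The extremal dictionaries are specially constructed. We do not know whether a standard unit of finite smoothness exceeds the factor $p+1$.
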